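\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\Neg}{\mathsf{Neg}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}

\title{Epistemic States under Learned Pooling: Accumulating Knowledge Costs Non-Linear Units, Not Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pooling operator satisfies the epistemic pooling principle if a pooled vector encodes exactly the properties that are encoded by at least one of its arguments. Schockaert showed that four standard operators need one dimension per property to achieve this. We determine what is needed when the operator is itself a neural network. Our main result is that $m$ properties require at least $m/18$ non-linear units, for every network built from affine maps, ReLU units, products, reciprocals and square roots, where constraints on the embeddings also count as units. This holds for every dimensionality, every depth and all real weights. Nothing is assumed about the scoring functions that decode the embeddings, not even measurability. The bound is optimal up to the constant, and this remains true in the plane: a commutative and associative ReLU operator on $\R^2$ with $11m+3$ units can accumulate $m$ properties. More generally, the largest number of properties that ReLU networks of width $W$ and depth $L$ can accumulate in $\R^n$ is $\Theta(nL\log(1+W/n))$. If exponentials, logarithms and hard thresholds are also allowed, $m^{\Omega(1)}$ units are still needed. Exact propositional reasoning by pooling thus requires networks whose size is exponential in the number of atoms, although it does not require high-dimensional embeddings.
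\end{abstract}

\end{frontmatter}

\section{Introduction}
When a neural network has to combine evidence from several sources, it usually represents each source by a vector and then pools these vectors. Schockaert \cite{Sch} proposed a criterion for deciding whether this step amounts to sound and complete reasoning. Let $\PP$ be a set of properties, and let $\Gamma(\ee)\subseteq\PP$ contain the properties that are known according to the embedding $\ee\in\R^n$. A pooling operator $\diamond$ satisfies the \emph{epistemic pooling principle} if
\begin{align}\label{eqEPP}
\Gamma(\ee\diamond\ff)=\Gamma(\ee)\cup\Gamma(\ff)
\end{align}
for all embeddings $\ee$ and $\ff$. For averaging, summation, max-pooling and the Hadamard product, he proved that $n\geq|\PP|$ if every subset of $\PP$ is to be representable. Propositional reasoning needs one property per possible world, so this suggests that a single vector cannot serve as a knowledge base beyond very small problems.

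However, pooling operators do not have to be chosen from a short list. They can be learned, for instance as a recurrent cell \cite{Ham} or as a binary operation that is applied along a tree \cite{OV}, and the same is true for the scoring functions that determine $\Gamma$. A footnote in \cite{Sch} observes that one dimension is enough if we pack an epistemic state into the digits of a number and allow an arbitrary operator. This leaves the underlying question open: can a small network accumulate a large amount of knowledge, given a sufficiently clever encoding?

Standard lower bounds for neural networks do not answer this question, because no target function is specified. The designer may choose any encoding, may store unlimited information in each real coordinate, and may shift an unlimited amount of work to the scoring functions. We show that the answer is nonetheless negative, and that the limiting resource is not the dimensionality:
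\begin{itemize}
\item If the operator and the set of allowed embeddings are described by $N$ ReLU units, products, reciprocals, square roots and sign tests, then $|\PP|\leq 18N$ (Theorem \ref{thmMain}). Affine maps are free, and the dimensionality and scoring functions are unrestricted. Max-pooling has $N=|\PP|$, so no such network improves on it by more than a constant factor.
\item Two dimensions suffice for any number of properties, with $O(|\PP|)$ ReLU units, continuous scoring functions and no constraints on the embeddings (Theorem \ref{thmPlane}).
\item For ReLU networks, we determine the trade-off between dimensionality, width and depth up to a constant factor (Theorem \ref{thmTradeoff}). At bounded depth, the bound $n\geq|\PP|$ survives up to a factor that is logarithmic in the width.
\item For networks that also contain sigmoids, softmax layers or hard thresholds, $|\PP|$ is at most polynomial in $N$ (Theorem \ref{thmExp}).
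\end{itemize}
Table \ref{tabSummary} gives an overview. The proof of the main theorem rests on a fact of independent interest: the principle \eqref{eqEPP} forces the decision regions of the scoring functions to be as tame as the pooling operator. For a ReLU operator, for instance, they have to be finite Boolean combinations of half-spaces.

Section \ref{secExamples} explains the main difficulty through examples, and Section \ref{secSetting} fixes the setting. In Section \ref{secSimplify} we bound the dimensionality and establish tameness. Section \ref{secHomology} develops the topological tools, which are applied in Sections \ref{secAlgebraic} and \ref{secGeneral}. Section \ref{secLogic} derives the consequences for propositional reasoning. Related work is discussed in Section \ref{secRelated}.

\begin{table}
\centering
\begin{tabular}{lll}
\toprule
\textbf{Pooling operator} & \textbf{Dimensionality} & \textbf{Largest number of properties}\\
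\midrule
Average, sum, max, Hadamard \cite{Sch} & $n$ & $n$\\
\midrule
Algebraic network of size $N$ & unrestricted & between $N$ and $18N$\\
Algebraic network of size $N$ & $2$ & between $\lfloor (N-3)/11\rfloor$ and $18N$\\
ReLU network of width $W\geq 8$, depth $L\geq 7$ & $n\geq 2$ & $\Theta(nL\log(1+W/n))$\\
General network of size $N$ & unrestricted & at most polynomial in $N$\\
\bottomrule
\end{tabular}
\caption{How many properties can be accumulated by pooling.\label{tabSummary}}
\end{table}

\section{Illustrative examples}\label{secExamples}
The following informal examples motivate our cost measure and our proof strategy. The proofs do not depend on them.

\subsection{The standard operators}
Max-pooling on $\R^n$ uses $n$ ReLU units, as $\max(a,a')=a+\ReLU(a'-a)$. The Hadamard product uses $n$ multiplications. Summation and averaging are linear, but they cannot satisfy \eqref{eqEPP} non-trivially on all of $\R^n$, and the construction in \cite{Sch} imposes the $n$ constraints $e_i\geq 0$. In each case, one property takes one dimension and also one non-linear unit or constraint. These examples therefore cannot tell us which of the two resources matters.

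\subsection{Hiding the cost in the set of embeddings}
Let the embeddings be the numbers $\log k$, with $k$ a positive integer. Say that $\log k$ has the $i$\textsuperscript{th} property if $k$ is divisible by the $i$\textsuperscript{th} prime. Then summation satisfies \eqref{eqEPP} for any number of properties, in one dimension and without any non-linearity. A lower bound must thus charge for describing the set of allowed embeddings. If all vectors are allowed, this charge is zero.

\subsection{Hiding the cost in the scoring functions}
One might expect that we also need to charge for the scoring functions. Indeed, $m$ convex regions in the plane can realise all $2^m$ membership patterns \cite{RRS}, so with unrestricted scoring functions there is no shortage of epistemic states in $\R^2$.

Suppose these regions consist of the vectors that do \emph{not} encode the respective properties. If they are in general position, two of their boundaries must cross at least of the order of $2^m/m^2$ times. Let $C$ be the intersection of these two regions and let $\kappa$ be its number of corners. By \eqref{eqEPP}, we can decide whether $T$ given vectors all belong to $C$ by pooling them and testing the result. This recognises the set $C^T$, which has $\kappa^T$ corners, using $T-1$ copies of the pooling network and only \emph{one} evaluation of the scoring functions. As $T$ grows, the cost of this evaluation becomes negligible. A pooling network with $N$ units should therefore satisfy $\kappa^T\leq 2^{O(NT)}$, which gives $m=O(N)$.

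To turn this into a proof, we have to show that the cost of the scoring functions is finite, and that the dimensionality can be assumed to be $O(N)$. We also need a substitute for the number of corners which works for regions that are neither convex, nor closed, nor in general position.

\section{Problem setting}\label{secSetting}

\paragraph{Pooling systems}
Let $\PP$ be a finite set of properties and write $m=|\PP|$. A \emph{pooling system} of dimensionality $n$ consists of a set $X\subseteq\R^n$, an operator $\diamond:X\times X\to X$ and a map $\Gamma:X\to 2^{\PP}$ such that \eqref{eqEPP} holds for all $\ee,\ff\in X$. It is \emph{exhaustive} if $\Gamma$ is surjective. We do not assume that $\diamond$ is commutative or associative.

In \cite{Sch}, the map $\Gamma$ is given by scoring functions $\gamma_p$, where $p\in\Gamma(\ee)$ means $\gamma_p(\ee)>0$ under the \emph{strict semantics} and $\gamma_p(\ee)\geq 0$ under the \emph{weak semantics}. Our lower bounds allow any map $\Gamma$, so they cover both. For $p\in\PP$ and $I\subseteq\PP$ we write
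$$
\Neg_p=\{\ee\in X\mid p\notin\Gamma(\ee)\}, \qquad\qquad C_I=\{\ee\in X\mid \Gamma(\ee)\cap I=\emptyset\}.
$$

\paragraph{Networks}
A \emph{network} is a finite sequence of \emph{units} of the types listed in Table \ref{tabUnits}. Each unit has an argument $a$, and a product has a second argument $a'$. The arguments are affine functions, with arbitrary real coefficients, of the inputs and the values of earlier units. The outputs are affine functions of the inputs and the values of all units. Tests have no value. The \emph{domain} of a network is the set of inputs for which all values are defined and all tests succeed. A network is \emph{algebraic} if it only uses units from the upper part of the table, and it is a \emph{ReLU network} if it only uses ReLU units. Algebraic networks can express maxima, multiplicative gates and normalisation layers. General networks can also express sigmoid, tanh and softmax layers.

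\begin{table}
\centering
\begin{tabular}{lll}
\toprule
\textbf{Unit} & \textbf{Value $w$} & \textbf{Equations}\\
\midrule
ReLU & $\max(0,a)$ & $w(w-a)=0$,\quad $v^2=2w-a$\\
Product & $aa'$ & $w=aa'$\\
Reciprocal & $1/a$ & $wa=1$\\
Square root & $\sqrt{a}$ & $w^2=a$,\quad $v^2=w$\\
Test $a=0$ & & $a=0$\\
Test $a\geq 0$ & & $v^2=a$\\
Test $a>0$ & & $v^2=a$,\quad $vv'=1$\\
\midrule
Exponential & $\exp(a)$ & $v=a$,\quad $w=\exp(v)$\\
Logarithm & $\log(a)$ & $\exp(w)=a$\\
Threshold & $1$ if $a>0$, else $0$ & $w(w-1)=0$,\quad $w(av^2-1)=0$,\quad $(1-w)(a+v^2)=0$\\
\bottomrule
\end{tabular}
\caption{Types of units. The equations can be solved for the auxiliary variables $v,v'$ iff the unit is defined and has value $w$, or iff the test succeeds.\label{tabUnits}}
\end{table}

A pooling system has \emph{size} $N$ if there are two networks, with at most $N$ units in total, such that the first has domain $X$ and the second is defined on all of $X\times X$ and computes $\diamond$ there. The system is \emph{algebraic} if both networks are. The map $\Gamma$ does not contribute to the size.

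\paragraph{Pooling many sources}
For $T\geq 1$ we define $F_T:X^T\to X$ by $F_T(\ee_1,\dots,\ee_T)=(\cdots(\ee_1\diamond\ee_2)\diamond\cdots)\diamond\ee_T$. From \eqref{eqEPP} we obtain
\begin{align}\label{eqMany}
\Gamma(F_T(\ee_1,\dots,\ee_T))=\Gamma(\ee_1)\cup\dots\cup\Gamma(\ee_T), \qquad\text{and hence}\qquad F_T^{-1}(C_I)=C_I^T,
\end{align}
where the superscript denotes a Cartesian power. For a system of size $N$, the map $F_T$ is computed by a network with domain $X^T$ and at most $NT$ units, made from $T$ copies of the first network and $T-1$ copies of the second. Let $V_T\subseteq\R^d$ be the solution set of the equations that Table \ref{tabUnits} associates with these units, where the inputs are also variables. Each unit adds at most two variables, so $d\leq(n+2N)T$. The projection $\pi$ onto the input variables maps $V_T$ onto $X^T$, and $F_T\circ\pi$ is the restriction to $V_T$ of an affine map $z:\R^d\to\R^n$. If the system is algebraic, the equations are polynomial of degree at most 2. In that case $\pi$ also has a continuous section $X^T\to V_T$, obtained by choosing the auxiliary variables to be non-negative.

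\paragraph{Notations}
A set is \emph{semi-algebraic} if it is a finite Boolean combination of solution sets of polynomial inequalities, and \emph{semi-linear} if these inequalities can be taken to be affine. The semi-linear sets, the semi-algebraic sets, and the sets definable in the real field with exponentiation \cite{Wil} are each the definable sets of an o-minimal structure on $(\R,<)$; see \cite{vdD}. Definability is always with parameters. Given a family of subsets of some set, the \emph{pattern} of a point records which members of the family contain it.

We use singular homology with coefficients in $\mathbb{Z}/2$. We write $b_i$ for the $i$\textsuperscript{th} Betti number of a space or a pair, and $b=\sum_i b_i$. We use three elementary facts. First, $b(Y,A)\leq b(Y)+b(A)$. Second, if a continuous map $A'\to A$ has a continuous section, then $b(A)\leq b(A')$. Third, if $A_\rho\subseteq A$ are sets such that each compact subset of $A$ lies in one of them, then
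\begin{align}\label{eqExhaust}
b(A)\leq\sup_\rho b(A_\rho),
\end{align}
because finitely many cycles that are independent in the homology of $A$ lie in some $A_\rho$ and are independent there.

\section{Simplifying a pooling system}\label{secSimplify}
The size of a system places no explicit restriction on its dimensionality or its scoring functions. In this section we show that \eqref{eqEPP} restricts both.

\subsection{Removing dimensions}

\begin{proposition}\label{propDim}
For every pooling system of size $N$, there is a pooling system of size $N$ and dimensionality at most $2N$ which uses the same types of units and encodes the same epistemic states.
\end{proposition}
\begin{proof}
Let $T=n+1$ and consider the network for $F_T$. Each argument and each output is an affine expression in the input variables and the unit values. From each of these expressions, take the part which is linear in the input variables. This gives at most $2NT+n$ linear forms on $(\R^n)^T$. Let $K$ be their common kernel. By induction over the units, adding a vector from $K$ to an input from $X^T$ leaves every argument unchanged. The new input thus lies in the domain $X^T$ and yields the same output.

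Let $K_i\subseteq\R^n$ be the projection of $K$ onto the $i$\textsuperscript{th} factor. As $K\subseteq K_1\times\dots\times K_T$, we have
$$
\sum_{i=1}^T\codim K_i\leq\codim K\leq 2NT+n<(2N+1)T.
$$
Fix $i$ with $n'=\codim K_i\leq 2N$. For $\ee\in X$ and $(\xi_1,\dots,\xi_T)\in K$, the tuple $(\ee+\xi_1,\dots,\ee+\xi_T)$ lies in $X^T$ and has the same output as $(\ee,\dots,\ee)$. Hence $\ee+\xi_i\in X$, and $\Gamma(\ee+\xi_i)\subseteq\Gamma(\ee)$ by \eqref{eqMany}. The same argument for $\ee+\xi_i$ and $-\xi_i$ gives the reverse inclusion. Thus $X$ and $\Gamma$ are invariant under translations by $K_i$.

Choose a linear surjection $\lambda:\R^n\to\R^{n'}$ with kernel $K_i$, and a linear right inverse $\mu$. Define
$$
X'=\mu^{-1}(X),\qquad \Gamma'=\Gamma\circ\mu,\qquad \ee\diamond'\ff=\lambda(\mu(\ee)\diamond\mu(\ff)).
$$
For $\xx\in X$ we have $\mu(\lambda(\xx))-\xx\in K_i$, so $\lambda(\xx)\in X'$ and $\Gamma'(\lambda(\xx))=\Gamma(\xx)$. It follows that $(X',\diamond',\Gamma')$ is a pooling system with the same epistemic states. Composing with linear maps does not require additional units.
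\end{proof}

\subsection{Tameness of the decision regions}
Fix an o-minimal structure on $(\R,<)$. We rely on the following known results.
\begin{enumerate}
\item[(A)] For every definable $R\subseteq\R^n\times\R^n$ there is a constant $c$ such that any $t\geq 1$ sets of the form $\{\xx\mid(\ee,\xx)\in R\}$ determine at most $ct^n$ patterns in $\R^n$ \cite{Basu,JL}.
\item[(B)] Let $\mathcal{F}$ be a family of subsets of a set $C$, such that the largest number of patterns determined by $t$ of its members is $o(t^k)$. There is a constant $q$ such that every finite subfamily of $\mathcal{F}$ in which any $k$ or fewer sets have a common point can be pierced by $q$ points of $C$. This is a special case of Matou\v{s}ek's $(p,k)$-theorem \cite{Mat}.
\item[(C)] If $\phi(\ee,\yy)$ is a formula and $\yy^*$ is a tuple from an elementary extension of the structure, then $\{\ee\in\R^n\mid\phi(\ee,\yy^*)\}$ is definable in the original structure. This is the Marker--Steinhorn theorem for structures on $\R$ \cite{MS}.
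\end{enumerate}

\begin{theorem}\label{thmTame}
Let $(X,\diamond,\Gamma)$ be a pooling system such that $X$ and $\diamond$ are definable in an o-minimal structure on $(\R,<)$. Then $\Neg_p$ is definable in that structure for every $p\in\PP$.
\end{theorem}
\begin{proof}
Let $C=\Neg_p$. We may assume $C\neq\emptyset$ and $n\geq 1$. Write $\ee\preceq\xx$ if $\xx=F_{n+1}(\ee_1,\dots,\ee_{n+1})$ for some $\ee_1,\dots,\ee_{n+1}\in X$, one of which is $\ee$. This relation is definable. By \eqref{eqMany},
\begin{align}\label{eqDown}
\xx\in C\ \text{ and }\ \ee\preceq\xx\quad\Rightarrow\quad\ee\in C.
\end{align}
For $\ee\in C$ let $U_{\ee}=\{\xx\in C\mid\ee\preceq\xx\}$. These sets are the traces on $C$ of a definable family, so by (A) any $t$ of them determine $O(t^n)$ patterns. Any $n+1$ of them, say $U_{\ee_1},\dots,U_{\ee_{n+1}}$ with repetitions allowed, have the common point $F_{n+1}(\ee_1,\dots,\ee_{n+1})$, which lies in $C$ by \eqref{eqMany}. Let $q$ be the constant given by (B) for $k=n+1$, and let $\phi(\ee,\xx_1,\dots,\xx_q)$ be the formula $\ee\preceq\xx_1\vee\dots\vee\ee\preceq\xx_q$. By (B) and \eqref{eqDown}, for every finite $E\subseteq C$ there are $\xx_1,\dots,\xx_q\in C$ with
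$$
E\subseteq\{\ee\in\R^n\mid\phi(\ee,\xx_1,\dots,\xx_q)\}\subseteq C.
$$
The set of conditions $\{\phi(\ee,\yy)\mid\ee\in C\}\cup\{\neg\phi(\ee,\yy)\mid\ee\in\R^n\setminus C\}$ on $\yy=(\xx_1,\dots,\xx_q)$ is thus finitely satisfiable. By compactness, it is satisfied by a tuple $\yy^*$ in some elementary extension. Then $C=\{\ee\in\R^n\mid\phi(\ee,\yy^*)\}$, which is definable by (C).
\end{proof}

In particular, the sets $C_I$ are semi-algebraic for every algebraic system. They are semi-linear if $X=\R^n$ and $\diamond$ is computed by a ReLU network. We will not need any bound on the length of their descriptions.

\section{Counting epistemic states with homology}\label{secHomology}
Our substitute for the number of corners is the relative Betti number $b(C_I,C_I\setminus C_J)$, for $I\subseteq J$. We show that it is multiplicative under Cartesian powers, and that its values for $|J|\leq n$ control the number of epistemic states. Pooling plays no role in this section, and \emph{definable} refers to an o-minimal expansion of the real field.

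Let $K$ be a finite complex of convex polytopes. Its \emph{cells} are the relative interiors of these polytopes, ordered by the face relation. The simplices of the barycentric subdivision of $K$ correspond to the non-empty chains of cells. If $A$ is a union of cells, its \emph{core} $\widehat{A}$ is the subcomplex of the barycentric subdivision formed by the chains of cells that lie in $A$. Cores are compact, and taking cores commutes with intersections. By the triangulation theorem \cite[Chapter 8]{vdD}, given finitely many definable subsets of $\R^n$, there is a homeomorphism from $\R^n$ onto a union of cells of a finite $n$-dimensional simplicial complex which maps each of these sets onto a union of cells.

\begin{lemma}\label{lemCore}
Let $Z\subseteq Y$ be unions of cells. Then
$b(Y,Y\setminus Z)=b(\widehat{Y},\widehat{Y\setminus Z})=b(\widehat{Y},\widehat{Y}\setminus\widehat{Z})$.
\end{lemma}
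\begin{proof}
Every point is, in a unique way, a convex combination with positive weights of the barycentres of a chain of cells, and it lies in the largest cell of that chain. Let $A$ be a union of cells. On the set of points that give positive weight to some cell in $A$, consider the homotopy that scales the weights of all other cells down to 0 and renormalises. It deformation retracts $A$ onto $\widehat{A}$, since for a point of $A$ the weight of the largest cell stays positive. For $A=Y\setminus Z$, it also deformation retracts $\widehat{Y}\setminus\widehat{Z}$ onto $\widehat{Y\setminus Z}$. By the five lemma, the inclusions of $(\widehat{Y},\widehat{Y\setminus Z})$ into the other two pairs induce isomorphisms in homology.
\end{proof}

\begin{lemma}\label{lemKunneth}
Let $Z\subseteq Y\subseteq\R^n$ be definable. For every $T\geq 1$ we have
$b(Y^T,Y^T\setminus Z^T)=b(Y,Y\setminus Z)^T$.
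\end{lemma}
\begin{proof}
We may assume that $Y$ and $Z$ are unions of cells of a complex $K$. In the product complex $K^T$, the cores of $Y^T$ and $Z^T$ are $\widehat{Y}^T$ and $\widehat{Z}^T$. Indeed, the barycentre of a product of cells is the tuple of their barycentres, and the chains in a product of chains form the staircase triangulation of the corresponding product of simplices. By Lemma \ref{lemCore} it thus suffices to prove the claim for $\widehat{Y}$ and $\widehat{Z}$. As $\widehat{Y}\setminus\widehat{Z}$ is open in $\widehat{Y}$, this is the K\"unneth formula for pairs.
\end{proof}

The next lemma follows the Mayer--Vietoris approach to arrangements \cite{BPR,Basu}. Its purpose is to express the bound in terms of pairs to which Lemma \ref{lemKunneth} applies.

\begin{lemma}\label{lemCount}
Let $X\subseteq\R^n$ be definable and let $(C_p)_{p\in\PP}$ be a finite family of definable subsets of $X$. Write $C_I=X\cap\bigcap_{p\in I}C_p$. The number of patterns that this family determines in $X$ is at most
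$$
\sum_{J\subseteq\PP,\ |J|\leq n}\ \ \sum_{I\subseteq J} b(C_I,C_I\setminus C_J).
$$
\end{lemma}
\begin{proof}
Triangulate, and replace $X$ and the sets $C_p$ by their cores. The sum is unchanged by Lemma \ref{lemCore}, and each of the original patterns still occurs at the barycentre of some cell. We may thus assume that $X$ is a finite simplicial complex of dimension at most $n$, and that each $C_p$ is a subcomplex.

Let $\Delta$ be the barycentric subdivision of this complex, viewed as the set of non-empty chains of its cells. Let $\mathsf{In}_p$ consist of the chains with all cells in $C_p$, and $\mathsf{Out}_p$ of the chains with no cell in $C_p$. Both are subcomplexes of $\Delta$. Put $\mathsf{Pure}_p=\mathsf{In}_p\cup\mathsf{Out}_p$ and $\mathsf{Mix}_p=\Delta\setminus\mathsf{Pure}_p$. If $\mathcal{S}$ is the difference of two nested subcomplexes of $\Delta$, we write $b_i(\mathcal{S})$ for the Betti numbers of that pair. They only depend on $\mathcal{S}$, which is a basis of the relative chain complex. For any subcomplex $\mathcal{R}$, the long exact sequence relating $\mathcal{S}\cap\mathcal{R}$, $\mathcal{S}$ and $\mathcal{S}\setminus\mathcal{R}$ gives
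\begin{align}
b_i(\mathcal{S}\cap\mathcal{R})&\leq b_i(\mathcal{S})+b_{i+1}(\mathcal{S}\setminus\mathcal{R}),\label{eqLES1}\\
b(\mathcal{S}\setminus\mathcal{R})&\leq b(\mathcal{S})+b(\mathcal{S}\cap\mathcal{R}).\label{eqLES2}
\end{align}
The subcomplex $\bigcap_{p}\mathsf{Pure}_p$ contains every vertex of $\Delta$, and its edges only join cells with the same pattern. The number of patterns is therefore at most its number of components. Applying \eqref{eqLES1} with $\mathcal{R}=\mathsf{Pure}_p$ for each $p$ in turn, we find
$$
b_0\Big(\bigcap_{p\in\PP}\mathsf{Pure}_p\Big)\leq\sum_{J\subseteq\PP}b_{|J|}\Big(\bigcap_{p\in J}\mathsf{Mix}_p\Big),
$$
where an empty intersection is $\Delta$. The terms with $|J|>n$ vanish, since $\dim\Delta\leq n$.

Now fix $J$ and let $\mathcal{S}_J=\Delta\setminus\bigcup_{p\in J}\mathsf{Out}_p$, so that $\bigcap_{p\in J}\mathsf{Mix}_p=\mathcal{S}_J\setminus\bigcup_{p\in J}\mathsf{In}_p$. Applying \eqref{eqLES2} with $\mathcal{R}=\mathsf{In}_p$ for each $p\in J$ in turn, we find
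$$
b\Big(\bigcap_{p\in J}\mathsf{Mix}_p\Big)\leq\sum_{I\subseteq J}b\Big(\mathcal{S}_J\cap\bigcap_{p\in I}\mathsf{In}_p\Big).
$$
A chain has a cell in a given subcomplex of $X$ iff its smallest cell lies in that subcomplex. Hence $\mathcal{S}_J$ consists of the chains that have a cell in $C_J$. The set $\mathcal{S}_J\cap\bigcap_{p\in I}\mathsf{In}_p$ thus consists of the chains in $C_I$ that are not chains in $C_I\setminus C_J$. By Lemma \ref{lemCore}, its total Betti number is $b(C_I,C_I\setminus C_J)$.
\end{proof}

For half-spaces in general position in $X=\R^n$, only the terms with $I=J$ are non-zero, and the lemma gives the exact number of regions $\sum_{j\leq n}\binom{m}{j}$.

Finally, we need to handle preimages of semi-algebraic sets that are neither open nor closed. The next lemma is a variant of the reduction to closed sets due to Gabrielov and Vorobjov \cite{GV}, in which the overhead does not depend on the map. A \emph{box} is a product of closed intervals, which may be unbounded, degenerate or empty.

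\begin{lemma}\label{lemClosed}
Let $D\subseteq\R^n$ be semi-algebraic. There is a map $h:\R^n\to\R^t$, computed by a network of ReLU and product units, such that for every compact semi-algebraic set $S$ and every continuous semi-algebraic map $F:S\to\R^n$,
$$
b(F^{-1}(D))\leq 2^t\sup_B\, b\big((h\circ F)^{-1}(B)\big),
$$
where $B$ ranges over the boxes in $\R^t$. If $D$ is semi-linear, ReLU units suffice for $h$.
\end{lemma}
\begin{proof}
Choose polynomials $g_1,\dots,g_r$, affine if $D$ is semi-linear, whose signs determine membership in $D$. List the $t=3^r$ sign vectors $\sigma^1,\dots,\sigma^t\in\{-1,0,1\}^r$ in order of non-decreasing number of non-zero entries. Let $D_j$ be the set of points with sign vector $\sigma^j$, and define
$$
h_j=\sum_{i:\,\sigma^j_i=0}|g_i|+\sum_{i:\,\sigma^j_i\neq 0}\ReLU(-\sigma^j_i\,g_i).
$$
Since $|a|=2\ReLU(a)-a$, the map $h=(h_1,\dots,h_t)$ has the required form. We have $h_j\geq 0$ and $D_j\subseteq\{h_j=0\}\subseteq D_1\cup\dots\cup D_j$.

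Write $S_B=(h\circ F)^{-1}(B)$ and $\beta=\sup_B b(S_B)$. We show the following by downward induction on $j$: if $F(S_B)$ is disjoint from $D_1\cup\dots\cup D_j$, then $A=S_B\cap F^{-1}(D)$ satisfies $b(A)\leq(2^{t-j}-1)\beta$. The lemma is the case $j=0$ and $B=\R^t$. For $j=t$, the set $S_B$ is empty.

Let $j<t$, let $g$ be the restriction of $h_{j+1}\circ F$ to $S_B$, and let $S_0=\{g=0\}$. Then $F(S_0)\subseteq D_{j+1}$, so $S_0$ is contained in $A$ or disjoint from it. By the triangulation theorem for functions \cite[Chapter 4]{Coste}, we may identify the compact set $S_B$ with a finite simplicial complex, such that $A$ is a union of cells and $g$ is affine on each simplex. Choose $\varepsilon>0$ such that $2\varepsilon$ is smaller than every positive value of $g$ at a vertex. A point with $0<g<2\varepsilon$ can be uniquely written as $(1-\tau)\mathbf{u}+\tau\mathbf{v}$ with $0<\tau<1$, where $\mathbf{u}$ and $\mathbf{v}$ lie in the faces of its cell that are spanned by the vertices with $g=0$ and $g>0$, respectively. The value of $g$ at this point is $\tau g(\mathbf{v})$, where $g(\mathbf{v})>2\varepsilon$, and the point stays in its cell if $\tau$ varies strictly between 0 and 1. By varying $\tau$ we obtain deformation retractions
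\begin{itemize}
\item of $A\cap\{g>0\}$ onto $A\cap\{g\geq\varepsilon\}$;
\item of $A\cap\{0<g<2\varepsilon\}$ onto $A\cap\{g=\varepsilon\}$;
\item of $A\cap\{g<2\varepsilon\}$ onto $S_0$, provided that $S_0\subseteq A$.
\end{itemize}
It follows that
$$
b(A)\leq b(S_0)+b(A\cap\{g\geq\varepsilon\})+b(A\cap\{g=\varepsilon\}).
$$
If $S_0\cap A=\emptyset$, the first retraction shows this. Otherwise we use the Mayer--Vietoris sequence for the open cover of $A$ by $\{g>0\}$ and $\{g<2\varepsilon\}$. The sets $S_0$, $\{g\geq\varepsilon\}$ and $\{g=\varepsilon\}$ are all of the form $S_{B'}$, and the images of the last two under $F$ are disjoint from $D_1\cup\dots\cup D_{j+1}$. Hence $b(A)\leq\beta+2(2^{t-j-1}-1)\beta=(2^{t-j}-1)\beta$.
\end{proof}

\section{Realizability with algebraic networks}\label{secAlgebraic}

\subsection{A linear lower bound}
We use the Oleinik--Petrovskii--Thom--Milnor bound \cite{Mil}: a subset of $\R^d$ defined by any number of polynomial equations of degree at most 2 has total Betti number at most $3^d$.

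\begin{lemma}\label{lemAmortise}
In an algebraic pooling system of size $N$ and dimensionality $n$, we have $b(C_I,C_I\setminus C_J)\leq 3^{n+2N}$ for all $I\subseteq J\subseteq\PP$.
\end{lemma}
\begin{proof}
We first show that for each semi-algebraic $D\subseteq\R^n$ there is a constant $c_D$ such that
\begin{align}\label{eqGrowth}
b(F_T^{-1}(D))\leq c_D\,3^{(n+2N)T}\qquad\text{for all } T\geq 1.
\end{align}
Let $h:\R^n\to\R^t$ be the map that Lemma \ref{lemClosed} associates with $D$. Let $V_T\subseteq\R^d$ and $z$ be as in Section \ref{secSetting}, and put $S_\rho=\{\yy\in V_T\mid\|\yy\|^2\leq\rho\}$. For a box $B$, consider the set $\{\yy\in S_\rho\mid h(z(\yy))\in B\}$. To the equations of $V_T$, add the equations for the units of $h$ on input $z(\yy)$, the equations for at most $2t$ tests that express membership in $B$, and an equation $v^2=\rho-\|\yy\|^2$. These equations have degree at most 2 and involve at most $d+c$ variables, where $c$ only depends on $D$. Their solution set projects onto the set under consideration, with a continuous section. The latter set thus has total Betti number at most $3^{d+c}$. Using the section of $\pi$, then \eqref{eqExhaust}, and then Lemma \ref{lemClosed}, we obtain
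$$
b(F_T^{-1}(D))\leq b(V_T\cap z^{-1}(D))\leq\sup_\rho b(S_\rho\cap z^{-1}(D))\leq 2^t\,3^{d+c}.
$$
As $d\leq(n+2N)T$, this proves \eqref{eqGrowth}.

By Theorem \ref{thmTame}, the sets $D=C_I$ and $D'=C_I\setminus C_J$ are semi-algebraic. By \eqref{eqMany}, their preimages under $F_T$ are $C_I^T$ and $C_I^T\setminus C_J^T$. Lemma \ref{lemKunneth} therefore gives
\begin{align}\label{eqPower}
b(C_I,C_I\setminus C_J)^T\leq b(F_T^{-1}(D))+b(F_T^{-1}(D')).
\end{align}
The right-hand side is at most $(c_D+c_{D'})\,3^{(n+2N)T}$. We conclude by taking $T$\textsuperscript{th} roots and letting $T\to\infty$.
\end{proof}

\begin{theorem}\label{thmMain}
Every exhaustive algebraic pooling system of size $N$ satisfies $|\PP|\leq 18N$.
\end{theorem}
\begin{proof}
The sets $\Neg_p$ are semi-algebraic by Theorem \ref{thmTame}, and they determine $2^m$ patterns. If $\beta$ is an upper bound on the numbers $b(C_I,C_I\setminus C_J)$, Lemma \ref{lemCount} gives
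$$
2^m\leq\beta\sum_{j\leq n}\binom{m}{j}2^j\leq\beta\,16^n\sum_{j=0}^m\binom{m}{j}\Big(\frac{2}{16}\Big)^j=\beta\,16^n\Big(\frac98\Big)^m,
$$
that is,
\begin{align}\label{eqCapacity}
(16/9)^m\leq 16^n\beta.
\end{align}
By Proposition \ref{propDim} we may assume $n\leq 2N$, and by Lemma \ref{lemAmortise} we can then take $\beta=3^{4N}$. This yields $(16/9)^m\leq 20736^N$. Since $(16/9)^{18}>31000$, we have $m\leq 18N$.
\end{proof}

\subsection{Two dimensions suffice}
We now show that Theorem \ref{thmMain} is tight up to a constant factor, even for $X=\R^2$. Packing a state into the digits of a number is not enough for this, because \eqref{eqEPP} must also hold for vectors that are not valid codes. We therefore encode each state by a ray, and let the operator shrink its output continuously to the origin when an argument moves away from these rays.

For $\sigma\in\{-1,1\}^m$ let $\mathbf{c}(\sigma)=(\sum_{j=1}^m2^{j-1}\sigma_j,\,1)\in\R^2$. We write
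$$
\clip_\lambda(a)=\ReLU(a+\lambda)-\ReLU(a-\lambda)-\lambda,
$$
which for $\lambda\geq 0$ is the point of $[-\lambda,\lambda]$ closest to $a$. A ReLU network has \emph{width} $W$ and \emph{depth} $L$ if its units can be arranged in $L$ layers of at most $W$ units, such that each argument only involves the inputs and units from earlier layers. The following lemma is a homogeneous version of the bit extraction technique \cite{BMM,BHLM}.

\begin{lemma}\label{lemDigits}
Let $m=k\ell$ with $k,\ell\geq 1$. There is a map $s:\R^2\to\R^m$, computed by a ReLU network of width $2(2^k-1)$ and depth $\ell$, such that $s(\lambda\mathbf{c}(\sigma))=\lambda\sigma$ for all $\lambda\geq 0$ and $\sigma\in\{-1,1\}^m$.
\end{lemma}
\begin{proof}
Suppose $\lambda$ and $\lambda q$ are available, where $q=\sum_{j\leq i}2^{j-1}\sigma_j$ and $i\geq k$. Initially, this holds for $i=m$. As $(\sigma_i,\dots,\sigma_1)$ increases lexicographically, $q$ runs through the odd integers between $-2^i$ and $2^i$ in increasing order. The $k$ leading signs are thus constant on $2^k$ runs of consecutive odd integers, which are separated by $2^k-1$ even integers $\theta$. Since $|q-\theta|\geq 1$, one layer can compute $\clip_\lambda(\lambda q-\theta\lambda)=\lambda\sgn(q-\theta)$ for each such $\theta$. Every function of $q$ that is constant on the runs is a linear combination of $1$ and the functions $\sgn(q-\theta)$. We thus obtain $\lambda\sigma_i,\dots,\lambda\sigma_{i-k+1}$, and then $\lambda\sum_{j\leq i-k}2^{j-1}\sigma_j$, as fixed linear combinations. We repeat this $\ell$ times.
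\end{proof}

\begin{theorem}\label{thmPlane}
For every $m\geq 1$ there are a commutative and associative operator $\diamond$ on $\R^2$, computed by a ReLU network with $11m+3$ units, and continuous piecewise linear scoring functions $\gamma_1,\dots,\gamma_m$, which form an exhaustive pooling system under both the strict and the weak semantics. If $m=k\ell$, the bound on the number of units can be replaced by width $2^{k+2}$ and depth $7\ell$.
\end{theorem}
\begin{proof}
Let $s$ be as in Lemma \ref{lemDigits}. For $\ee=(e_1,e_2)$ define
$$
\tau(\ee)=\ReLU\Big(e_2-\sum_{j=1}^m\ReLU(e_2-|s_j(\ee)|)\Big).
$$
Since $e_2-\ReLU(e_2-|s_j(\ee)|)=\min(e_2,|s_j(\ee)|)$, we have $0\leq\tau(\ee)\leq|s_j(\ee)|$ for all $\ee$ and $j$. Moreover, $\tau(\lambda\mathbf{c}(\sigma))=\lambda$ for $\lambda\geq 0$. Given $\ee$ and $\ff$, let $\lambda=\min(\tau(\ee),\tau(\ff))$ and
$$
\ee\diamond\ff=\Big(\sum_{j=1}^m2^{j-1}\clip_\lambda\big(\max(s_j(\ee),s_j(\ff))\big),\ \lambda\Big).
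$$
Put $\sigma_j(\ee)=-1$ if $\tau(\ee)>0$ and $s_j(\ee)<0$, and $\sigma_j(\ee)=1$ otherwise. Then
\begin{align}\label{eqPlane}
\ee\diamond\ff=\min(\tau(\ee),\tau(\ff))\cdot\mathbf{c}\big(\max(\sigma(\ee),\sigma(\ff))\big),
\end{align}
where the maximum is taken component-wise. Indeed, for $\lambda=0$ both sides vanish, and for $\lambda>0$ all the numbers $s_j(\ee)$ and $s_j(\ff)$ have absolute value at least $\lambda$. From \eqref{eqPlane} we obtain
\begin{align}\label{eqHom}
\tau(\ee\diamond\ff)=\min(\tau(\ee),\tau(\ff)),\qquad\sigma(\ee\diamond\ff)=\max(\sigma(\ee),\sigma(\ff)),
\end{align}
where both sides of the second identity are $(1,\dots,1)$ if $\lambda=0$. Together, \eqref{eqPlane} and \eqref{eqHom} show that $\diamond$ is commutative and associative. Now let
$$
\gamma_j(\ee)=1-\min\big(\tau(\ee),\ReLU(-s_j(\ee))\big).
$$
This equals $1-\tau(\ee)$ if $\sigma_j(\ee)=-1$, and $1$ otherwise. By \eqref{eqHom} we have $\gamma_j(\ee\diamond\ff)=\max(\gamma_j(\ee),\gamma_j(\ff))$ for all $\ee,\ff\in\R^2$, which implies \eqref{eqEPP} under both semantics. Exhaustiveness follows from $\gamma_j(2\mathbf{c}(\sigma))=\sigma_j$.

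The network consists of two parallel copies of $s$, followed by six stages: $2m$ absolute values, the $2m$ inner and 2 outer units of $\tau(\ee)$ and $\tau(\ff)$, one minimum, $m$ maxima, and $2m$ units for clipping. An absolute value, minimum or maximum takes one ReLU unit. For $k=1$ the total is $4m+7m+3$. For general $k$, the copies of $s$ take $\ell$ layers of width less than $2^{k+2}$. Each of the six stages has at most $2k\ell$ units, none of which depends on another, so it fits into $\ell$ layers of width $2k\leq 2^{k+2}$.
\end{proof}

\subsection{Dimensionality, width and depth}
Let $M(n,W,L)$ be the largest number of properties of an exhaustive pooling system with $X=\R^n$, whose operator is computed by a ReLU network of width $W$ and depth $L$.

\begin{theorem}\label{thmTradeoff}
For $n\geq 2$, $W\geq 8$ and $L\geq 7$ we have
$M(n,W,L)=\Theta\big(nL\log(1+W/n)\big)$,
with absolute implied constants.
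\end{theorem}
\begin{proof}
Note that $n\log(1+W/n)=\Theta(W)$ if $W\leq 4n$.

For the lower bound, let $q=\min(\lfloor n/2\rfloor,\lfloor W/8\rfloor)$, $k=\lfloor\log_2(W/(4q))\rfloor$ and $\ell=\lfloor L/7\rfloor$, all of which are at least 1. Run $q$ copies of the system from Theorem \ref{thmPlane} on disjoint pairs of coordinates, with disjoint sets of $k\ell$ properties, and output 0 in the remaining coordinates. This system is exhaustive, and has width $q2^{k+2}\leq W$ and depth $7\ell\leq L$. If $W\leq 4n$, then $qk\ell=\Omega(WL)$. Otherwise $q=\lfloor n/2\rfloor$ and $qk\ell=\Omega(nL\log(1+W/n))$.

For $W\leq 4n$, the upper bound follows from Theorem \ref{thmMain}. Let $W>4n$. Any $W$ affine functions on $\R^{2n}$ realise at most $\sum_{j\leq 2n}2^j\binom{W}{j}\leq(3W/n)^{2n}$ sign vectors in $\{-1,0,1\}^W$. Once the signs of the arguments in earlier layers are fixed, the arguments in the next layer are affine in the input. The arguments of the whole network thus realise at most $R=(3W/n)^{2nL}$ sign vectors; this is the usual count of linear regions \cite{Raghu}.

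Let $D$ be semi-linear, let $h$ be the ReLU network from Lemma \ref{lemClosed}, and let $B$ be a box. Start from the complex of faces of the cube $S=[-\rho,\rho]^{nT}$. Subdivide it according to the sign of each argument of the network for $h\circ F_T$, in order, and then according to the inequalities that define $B$. At each step, the function involved is continuous and is affine on each current cell, so we again obtain a complex of convex polytopes. A cell of the final complex is determined by a face of $S$ and a sign vector. There are thus at most $c\,3^{nT}R^{T}$ cells, where $c$ only depends on $D$, and $S\cap(h\circ F_T)^{-1}(B)$ is a subcomplex. By Lemma \ref{lemClosed} and \eqref{eqExhaust}, we have $b(F_T^{-1}(D))\leq 2^tc\,(3^nR)^T$.

The sets $C_I$ are semi-linear by Theorem \ref{thmTame}. Letting $T\to\infty$ in \eqref{eqPower}, we find $b(C_I,C_I\setminus C_J)\leq 3^nR$. Now \eqref{eqCapacity} gives $(16/9)^m\leq 48^nR$, and hence $m=O(nL\log(1+W/n))$.
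\end{proof}

\section{Realizability with general networks}\label{secGeneral}
The proof of Lemma \ref{lemAmortise} does not extend to the last three types of units in Table \ref{tabUnits}. Thresholds are discontinuous, and Khovanskii's bounds for equations with exponentials grow like $2^{T^2}$. However, Lemma \ref{lemCount} still yields a polynomial bound if we keep $T$ small. We use the following special case of the bound of Gabrielov, Vorobjov and Zell for sub-Pfaffian sets with two quantifier blocks \cite{GVZ}; see also \cite[Corollary 3.25]{Zell}.
\begin{enumerate}
\item[(D)] There is a constant $c$ with the following property. Let $g(\xx,\yy)$ and $g'(\xx,\yy')$ be polynomials of degree at most 8 in their variables and the exponentials of these variables, with $d\geq 2$ variables in total. Let $\xx$, $\yy$ and $\yy'$ range over closed cubes. Then the set $\{\xx\mid\exists\yy\,\forall\yy'\,.\ g(\xx,\yy)=0\wedge g'(\xx,\yy')\geq 0\}$ has total Betti number at most $2^{d^c}$.
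\end{enumerate}

\begin{theorem}\label{thmExp}
There is a constant $c$ such that every exhaustive pooling system of size $N$, using any of the units from Table \ref{tabUnits}, satisfies $|\PP|\leq(2N)^c$.
\end{theorem}
\begin{proof}
By Proposition \ref{propDim} we may assume $n\leq 2N$. We may also assume $n\geq 1$, as otherwise $m=0$. Let $T=2n$ and $\ell=\lfloor m/T\rfloor$, and choose disjoint sets $\PP_1,\dots,\PP_T\subseteq\PP$ of size $\ell$. For each $i$ and each $A\subseteq\PP_i$, choose $\ee_{i,A}\in X$ with $\Gamma(\ee_{i,A})=A$. Choose cubes $Q\subseteq\R^n$ and $Q'\subseteq\R^d$ such that each of the $2^{\ell T}$ tuples $(\ee_{1,A_1},\dots,\ee_{T,A_T})$ is mapped into $Q$ by $F_T$, and is the projection of a point of $V_T\cap Q'$. Define
$$
U_{i,A}=Q\cap\{z(\yy)\mid\yy\in V_T\cap Q'\text{ and the $i$\textsuperscript{th} component of $\pi(\yy)$ is }\ee_{i,A}\}.
$$
By \eqref{eqMany}, the vector $F_T(\ee_{1,A_1},\dots,\ee_{T,A_T})$ lies in $U_{i,A}$ only if $A\subseteq A_i$, and it does lie in $U_{i,A_i}$. Its pattern thus determines $A_1,\dots,A_T$. Hence the $T2^\ell$ sets $U_{i,A}$ determine at least $2^{2n\ell}$ patterns in $Q$. These sets are definable in the real field with exponentiation, so Lemma \ref{lemCount} applies to them.

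Let $U_J$ be the intersection of a collection $J$ of at most $n$ of these sets, with $U_\emptyset=Q$. Take a separate copy of the variables $\yy$ for each set in $J$, and let $g_J$ be the sum of the squares of all the equations involved, including $z(\yy)-\xx=0$. Then $U_J=\{\xx\in Q\mid\exists\yy\,.\,g_J(\xx,\yy)=0\}$, where $\yy$ now ranges over a cube of dimension at most $nd=O(N^3)$, and $g_J\geq 0$ has degree at most 8. The function $\xx\mapsto\min_{\yy}g_J(\xx,\yy)$ is continuous on $Q$ and positive outside $U_J$. Each compact subset of $U_I\setminus U_J$ is therefore contained, for some $\varepsilon>0$, in the subset
$$
\{\xx\in Q\mid\exists\yy\,\forall\yy'\,.\ g_I(\xx,\yy)=0\wedge g_J(\xx,\yy')-\varepsilon\geq 0\}
$$
of $U_I\setminus U_J$. By (D) and \eqref{eqExhaust}, the numbers $b(U_I,U_I\setminus U_J)\leq b(U_I)+b(U_I\setminus U_J)$ have an upper bound $\beta$ whose logarithm is polynomial in $N$. Lemma \ref{lemCount} now gives
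$$
2^{2n\ell}\leq\beta\sum_{j\leq n}\binom{T2^\ell}{j}2^j\leq\beta\,(3T2^\ell)^n.
$$
Thus $n\ell\leq\log_2\beta+n\log_2(6n)$, and the claim follows from $m<2n(\ell+1)$.
\end{proof}

\section{Propositional reasoning with learned pooling}\label{secLogic}
Following \cite{Sch}, take one property $p_\omega$ for each interpretation $\omega$ of $r$ atoms, expressing that $\omega$ has been ruled out. A pooling system \emph{represents} a formula $\alpha$ if $\Gamma(\ee)=\{p_\omega\mid\omega\not\models\alpha\}$ for some $\ee\in X$. Pooling then computes conjunctions. Restricting the language removes the need for exhaustiveness, but our bounds still apply.

\begin{corollary}
The smallest algebraic pooling system that represents all formulas over $r$ atoms has size $\Theta(2^r)$. For all Horn formulas, size $\Omega(2^r/\sqrt{r})$ is needed. For all $k$-CNF formulas, with $k\geq 1$ fixed, the smallest size is $\Theta(r^k)$. With general networks, Horn formulas still need size $2^{\Omega(r)}$.
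\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{thmMain} and max-pooling. For each set $A$ of $k$ atoms, let $\alpha_A=\bigvee_{a\in A}\neg a$, and let $\omega_A$ make exactly the atoms in $A$ true. Then $\omega_A\not\models\alpha_{A'}$ iff $A=A'$. Suppose a system represents all the clauses $\alpha_A$, and restrict $\Gamma$ to all but one of the properties $p_{\omega_A}$. The restricted system encodes the empty set and all singletons, so it is exhaustive by \eqref{eqEPP}. Theorems \ref{thmMain} and \ref{thmExp} thus apply with $m=\binom{r}{k}-1$. The clauses $\alpha_A$ are Horn clauses, so for Horn formulas we can take $k=\lfloor r/2\rfloor$. For the upper bound on $k$-CNF formulas, use max-pooling with one coordinate $e_\alpha$ for each clause $\alpha$ with at most $k$ literals, and let $\gamma_{p_\omega}(\ee)=\max\{e_\alpha\mid\omega\not\models\alpha\}$. A conjunction of clauses is represented by the vector that is $1$ on these clauses and $-1$ elsewhere.
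\end{proof}

These lower bounds are unrelated to the hardness of deciding entailment, which is left entirely to the scoring functions. They concern the cost of combining two pieces of knowledge.

\section{Discussion and related work}\label{secRelated}

\subsection{Pooling and set representations}
The closest work is \cite{Sch}, from which we take the setting. Its bounds on the dimensionality are exact and, for averaging, hold for arbitrary convex sets $X$. They are therefore not special cases of ours, which cover all networks but lose a constant factor. Khalid and Schockaert \cite{KS} build a graph neural network on the epistemic view, using normalised minima and products for pooling. These are algebraic operators with $O(n)$ units, so Theorem \ref{thmMain} applies to them on domains of size $O(n)$, such as the open simplex.

A different line of work studies the latent dimensionality that sum-based architectures \cite{Zah} need for representing or approximating all continuous functions of a set of vectors \cite{Wag,SNS}. The resource there is dimensionality, and continuity of the decoder is essential: over a countable domain, sums can be made injective \cite{Zah,Xu}, much as in Section \ref{secExamples}. In our setting the decoder is unrestricted. Its regularity is a consequence of the fact that \eqref{eqEPP} holds throughout $X$ and can be iterated.

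\subsection{Origins of the techniques}
Translating a computation into quadratic equations and applying the Milnor--Thom bound goes back to Ben-Or \cite{BenOr}, and Yao \cite{Yao} extended such lower bounds to higher Betti numbers. Betti numbers of decision regions have been used to measure the expressivity of neural networks \cite{BS,EG}, and Beshkov \cite{Bes} uses the K\"unneth formula to construct networks for which they are large. In those works, the network under study computes the decision region itself. Here it does not, and the link is provided by \eqref{eqMany}. Letting $T\to\infty$ to remove a constant is an instance of the well-known tensor power trick.

Chernikov and Simon \cite{CS} used Matou\v{s}ek's theorem to study externally definable sets. The observation behind Theorem \ref{thmTame} is that pooling supplies the required intersection property. The image of the operator from Theorem \ref{thmPlane} is a cone over a finite semilattice, a familiar construction in topological algebra; see \cite{Law} for the relationship between dimension and breadth in topological semilattices.

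\subsection{Scope of the results}
As in \cite{Sch}, we assume exact real arithmetic and require \eqref{eqEPP} to hold without exceptions. We make no claims about operators that are only correct with high probability. The construction from Theorem \ref{thmPlane} uses about $m$ bits of precision in a single coordinate, so it shows where the obstacle lies and does not offer a practical saving in memory.

Two questions remain open. We do not know whether the constant 18 can be replaced by 1, which would make max-pooling exactly optimal. We also do not know whether the polynomial bound in Theorem \ref{thmExp} can be made linear.

\section{Conclusions}
We have determined, up to a constant factor, how large an algebraic network has to be in order to accumulate knowledge about $m$ properties by pooling. The answer is $\Theta(m)$ non-linear units, for every dimensionality from 2 upwards and regardless of how the embeddings are decoded. The need for one dimension per property reflects the shallowness of the standard operators, and a deeper network can trade dimensions for layers. The total amount of non-linear computation cannot be reduced in this way. For the networks considered here, exact propositional reasoning over a single pooled vector therefore requires exponential size, unless the language is restricted.

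\end{document}
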